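# Optimal Certificates for Markov Decision Processes with Estimated Transition Matrices

Claude

*Autonomous unpublished manuscript*

When the transition matrices of a Markov decision process are estimated, robust dynamic programming returns a policy together with a certificate: a value function that satisfies the Bellman inequality of the true system. The method looks wasteful on two counts. Its uncertainty sets are large enough to contain entire distributions, and its opponent may change the transitions at every stage although the true system is stationary.

We show that the first loss can be removed and the second cannot. Consider $n$ states, $m$ actions, $N$ stages, and $M$ observations of each unknown distribution. With probability $1-\delta$, a "dyadic" robust recursion returns a valid certificate that nowhere exceeds the time-varying robust value on Hellinger balls of squared radius $O(\log^3(2N)\log(2MNnm/\delta)/M)$ around the truth. This holds for arbitrary costs, for disturbance spaces of any size, and when any number of rows and stages share the same data. The recursion takes $O(N\log N)$ Bellman steps. Conversely, for bounded costs and high confidence levels, every valid procedure must return at least this robust value on every instance, up to a small tolerance and logarithmic factors in the radius. The recursion is therefore optimal instance by instance.

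An example shows that the usual single backward pass does not have this property. With likelihood, entropy, or Hellinger sets of any radius, it loses a constant where the loss of the dyadic recursion tends to zero.

*Subject classifications:* dynamic programming: Markov, finite state; programming: robustness; statistics: confidence bounds, data reuse.

## Notation

Inequalities and scalar functions are applied to vectors componentwise. For a finite set $\Omega$, the set of probability vectors on $\Omega$ is $\Delta(\Omega)$. We write $D(p\|q)$ for the Kullback–Leibler divergence and $h(p,q)=\|\sqrt p-\sqrt q\|_2\le\sqrt2$ for the Hellinger distance. Both $D$ and $h^2$ are jointly convex, neither increases when outcomes are merged, and $D\ge h^2$. The Hellinger ball and its support function are
$$\mathcal H(f,r)=\{p\in\Delta(\Omega):h(f,p)\le r\},\qquad \sigma(f,r;g)=\max_{p\in\mathcal H(f,r)}p^Tg .$$

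## 1. Introduction

Nilim and El Ghaoui (2005) protect a Markov decision process (MDP) against estimation error in two steps. They first build confidence sets for the transition matrices, assuming stationarity. They then let an opponent choose from these sets separately for each row and stage, because this game can be solved by a recursion (see also Iyengar 2005). They present the second step as an approximation made for tractability. This leaves two questions. How large must the sets be? And could another method extract a better certificate from the same data?

The first question is hard because the data are reused. A set that contains an unknown distribution on $\Omega$ needs, in general, a squared radius of order $|\Omega|/M$. Bounding the expectation of one fixed function needs only order $1/M$. But the functions met in a backward recursion are not fixed, since each is computed from the data on which it will be evaluated. Giving every stage its own share of the data restores independence at a squared radius of order $N/M$. The difficulty is greatest when many rows depend on one estimate, as they depend on a single weather matrix in the aircraft routing problem of Nilim and El Ghaoui.

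Several lines of work bear on these questions. Wiesemann et al. (2013) construct confidence regions for affinely parametrized transitions. Sets smaller than confidence regions are known to suffice asymptotically in static problems (Duchi et al. 2021) and for Bayesian guarantees in MDPs (Petrik and Russel 2019). Van Parys et al. (2021) prove that relative entropy sets give the least conservative scalar bounds in a large-deviation limit. Li et al. (2025) extend this to MDPs, where it leads to a nonrectangular problem. For discounted problems with independently sampled rows, the absorbing-state argument of Agarwal et al. (2020) overcomes data reuse, and Li et al. (2024) apply it to pessimistic value iteration. That argument does not directly cover a finite horizon with stationary transitions, nor rows that share their data. In those settings, the suboptimality bounds of Cui and Yang (2020), Ren et al. (2021), and Wan et al. (2024) carry an extra factor or term that is polynomial in a dimension or in the horizon. General methods for reusing data (Dwork et al. 2015, Bassily et al. 2016) pay either a power of the number of adaptive steps, or a slower rate and a dependence on $|\Omega|$. For arbitrary queries some such price is unavoidable (Hardt and Ullman 2014). We show that monotone recursions escape it.

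## 2. Problem Setup

### 2.1. Nominal Problem

There are $n$ states, $m$ actions, and stages $t=0,\dots,N-1$. A *row* is a triple $x=(t,i,a)$ of a stage, a state, and an action. The unknowns are finitely many distributions $d^s\in\Delta(\Omega)$, one for each *source* $s$, and we write $d=(d^s)$.

Each row has a known source $s(x)$. When the row is used, a disturbance $\omega$ is drawn from $d^{s(x)}$, a known cost $c_x(\omega)$ is paid, and the next state is drawn from a known distribution $K_x(\omega)$. The terminal cost is $c_N\in\mathbf R^n$. For $v\in\mathbf R^n$, define $g_x(v)\in\mathbf R^\Omega$ by
$$g_x(v)(\omega)=c_x(\omega)+K_x(\omega)^Tv .$$
The data consist of $M_s\ge1$ draws from each $d^s$, all independent, with the numbers $M_s$ fixed in advance.

Taking one source per state-action pair, with $\omega$ the next state, gives an ordinary MDP with unknown stationary transition matrices. Taking one source per weather state gives the routing problem. A single source gives a system driven by independent demands.

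We call the problem *normalized* if all costs are nonnegative and the total cost is at most one along every path, from any stage and state and under any disturbances. This is assumed only where stated.

### 2.2. Robust Values and Certificates

For centers $f=(f^s)$ and radii $r=(r_s)$, the robust Bellman operator is
$$(T_t[f,r]v)(i)=\min_a\ \sigma\big(f^{s(x)},r_{s(x)};g_x(v)\big),\qquad x=(t,i,a).$$
It is nondecreasing in $v$ and in $r$. The *robust value around the truth* is defined by
$$v^r_N=c_N,\qquad v^r_t=T_t[d,r]\,v^r_{t+1}. \tag{1}$$
This is the value of the time-varying game of Nilim and El Ghaoui for the balls $\mathcal H(d^s,r_s)$, and $v^0$ is the true optimal value. The controller cannot compute either one, since $d$ is unknown.

Let $\pi=(\mathbf a_0,\dots,\mathbf a_{N-1})$ be a policy and $u=(u_0,\dots,u_N)$ a sequence in $\mathbf R^n$. Given radii $\rho=(\rho_s)\ge0$, the pair $(\pi,u)$ is a *$\rho$-certificate* for $d$ if $u_N\ge c_N$ and, for all $t$ and $i$,
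$$u_t(i)\ \ge\ \sigma\big(d^{s(x)},\rho_{s(x)};g_x(u_{t+1})\big),\qquad x=(t,i,\mathbf a_t(i)). \tag{2}$$
When $\rho=0$ we simply say *certificate*.

Under (2), the cost paid so far plus $u_t(i_t)$ is a supermartingale. Hence $u$ bounds the expected remaining cost of $\pi$ from every stage and state. This stays true if the disturbance laws vary arbitrarily within $\mathcal H(d^s,\rho_s)$, a ball that contains the likelihood and entropy sets of level $\rho_s^2$ around $d^s$. Any robust recursion whose sets contain the truth yields a certificate.

### 2.3. Main Results and Outline

Theorem 1 constructs from the data a certificate with $u\le v^R$, where $R_s^2$ is $\log(1/\delta)/M_s$ up to logarithmic factors. The radius does not depend on $|\Omega|$, on the costs, or on how the sources are shared. It is small even when the sample size is only polylogarithmic in the horizon. Theorem 2 shows that no valid procedure can go appreciably below $v^r$ on any instance, for radii $r$ within logarithmic factors of $R$. Thus the time-varying game is the statistical limit of certification for a *stationary* system.

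The proofs use three known devices: Bellman inequalities that carry a guarantee from values to policies (as in Sidford et al. 2018), the binary indexing of Fenwick (1994), and an inequality of Csiszár (1984). The new step is to nest the radii across dyadic time scales. Estimates computed from different batches then fit together into one certificate.

Section 3 treats the finite horizon and §4 the discounted problem. Section 5 develops the Hellinger model, and §6 covers drifting data and other monotone recursions. Section 7 shows that a single backward pass fails, and §8 concludes.

## 3. Finite-Horizon Problem

### 3.1. Dyadic Robust Dynamic Programming

Fix $\delta\in(0,1)$ and radii $\rho\ge0$, and set
$$L=\lfloor\log_2N\rfloor+2,\quad k_s=\lfloor M_s/L\rfloor,\quad \ell_s=\log\frac{2M_sNnm}{\delta},\quad \epsilon_s=2\sqrt{\ell_s/k_s}.$$
Split the data of each source into $L$ batches of size $k_s$, numbered $j=0,\dots,L-1$. Let $f_j=(f_j^s)$ be the empirical distributions of batch $j$. If $k_s=0$, take $\epsilon_s=\sqrt2$ and any $f_j^s$. Define
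$$\widehat T^j_t=T_t[f_j,\ \rho+(2j+1)\epsilon].$$
Two subscripts denote a composition: $\widehat T^j_{t,t'}=\widehat T^j_t\circ\cdots\circ\widehat T^j_{t'-1}$.

A stage $t<N$ has *level* $j\in\{1,\dots,L-1\}$ if $N-t$ is an odd multiple of $2^{j-1}$. Its *parent* is $t^+=t+2^{j-1}$, which is either $N$ or a stage of higher level. The dyadic recursion is
$$u_N=c_N,\qquad u_t=\widehat T^j_{t,t^+}\,u_{t^+}\quad\text{for $t$ of level $j$}. \tag{3}$$
The action $\mathbf a_t(i)$ is any minimizer in the definition of $(\widehat T^0_tu_{t+1})(i)$.

**Theorem 1 (Dyadic Robust Dynamic Programming).** *Let*
$$R_s=\sqrt{\frac{32L^3\log(2M_sNnm/\delta)}{M_s}}.$$
*For every $d$, with probability at least $1-\delta$, the pair $(\pi,u)$ is a $\rho$-certificate for $d$, and*
$$v^\rho_t\ \le\ u_t\ \le\ v_t^{\rho+R},\qquad t=0,\dots,N. \tag{4}$$

**Proof.** We use a one-step comparison, proved in §5.2. Only its case $\gamma=0$ is needed here.

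**Lemma 1.** *Let $f$ be the empirical distribution of $k$ random points of $\Omega$. Suppose that the law of each point, given its predecessors, lies in $\mathcal H(d,\gamma)$, where $d\in\Delta(\Omega)$. Fix $g\in\mathbf R^\Omega$, $r\ge0$, and $\ell\ge1$, and put $\epsilon=\gamma+2\sqrt{\ell/k}$. Then each of the inequalities*
$$\sigma(f,r;g)\le\sigma(d,r+\epsilon;g),\qquad \sigma(d,r;g)\le\sigma(f,r+\epsilon;g)$$
*fails with probability at most $ke^{-\ell}$.*

Introduce the operators $T^j_t=T_t[d,\rho+2j\epsilon]$ for $j=0,\dots,L$. They are centered at the truth and increase with $j$.

*Step (a): the good event.* Let $t$ have level $j$. For $t\le\tau\le t^+$, put
$$\underline w_\tau=T^j_{\tau,t^+}u_{t^+},\qquad \overline w_\tau=T^{j+1}_{\tau,t^+}u_{t^+},$$
where an empty composition is the identity. Let $\mathcal G$ be the event that, for every $t<N$ and $t\le\tau<t^+$,
$$T^j_\tau\underline w_{\tau+1}\le\widehat T^j_\tau\underline w_{\tau+1},\qquad \widehat T^j_\tau\overline w_{\tau+1}\le T^{j+1}_\tau\overline w_{\tau+1}, \tag{5}$$
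and that, for every row $x=(t,i,a)$, with $s=s(x)$ and $g=g_x(u_{t+1})$,
$$\sigma(d^s,\rho_s;g)\le\sigma(f^s_0,\rho_s+\epsilon_s;g)\le\sigma(d^s,\rho_s+2\epsilon_s;g). \tag{6}$$

The vector $u_{t^+}$ depends only on batches of index greater than $j$, and so do $\underline w$ and $\overline w$. No $u_t$ depends on batch $0$. After conditioning on the batches of higher index, (5) and (6) therefore follow row by row from Lemma 1. The comparisons hold trivially for a source with $k_s=0$.

The intervals $[t,t^+)$ of a given level are disjoint, so at most $2LNnm$ comparisons are involved. Each fails with probability at most $k_se^{-\ell_s}\le\delta/(2LNnm)$. Hence $\mathbf{Prob}(\mathcal G)\ge1-\delta$. The rest of the proof is deterministic and assumes $\mathcal G$.

*Step (b): comparison over a block.* Let $\hat w_\tau=\widehat T^j_{\tau,t^+}u_{t^+}$. If $\underline w_{\tau+1}\le\hat w_{\tau+1}\le\overline w_{\tau+1}$, then (5) and the monotonicity of $\widehat T^j_\tau$ give
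$$\underline w_\tau\le\widehat T^j_\tau\underline w_{\tau+1}\le\hat w_\tau\le\widehat T^j_\tau\overline w_{\tau+1}\le\overline w_\tau .$$
The three sequences agree at $t^+$. By induction, every stage $t$ of level $j$ satisfies
$$T^j_{t,t^+}u_{t^+}\ \le\ u_t\ \le\ T^{j+1}_{t,t^+}u_{t^+}. \tag{7}$$

*Step (c): from a block to a single stage.* Let $t$ have level $j$. We claim that
$$u_t\ \ge\ T^l_{t,\,t+2^{l-1}}\,u_{t+2^{l-1}},\qquad l=j,j-1,\dots,1. \tag{8}$$
For $l=j$ this is the lower bound in (7). Assume it for some $l\ge2$, and put $t'=t+2^{l-2}$ and $t''=t+2^{l-1}$. Since $2^{l-1}$ divides $N-t$, the stage $t'$ has level $l-1$ and parent $t''$. The *upper* bound in (7) at $t'$ reads $u_{t'}\le T^l_{t',t''}u_{t''}$. Therefore
$$u_t\ \ge\ T^l_{t,t'}T^l_{t',t''}u_{t''}\ \ge\ T^l_{t,t'}u_{t'}\ \ge\ T^{l-1}_{t,t'}u_{t'},$$
which is (8) for $l-1$. At $l=1$ we obtain $u_t\ge T^1_tu_{t+1}$.

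*Step (d): conclusion.* For $x=(t,i,\mathbf a_t(i))$ and $s=s(x)$, (6) and Step (c) give
$$\sigma\big(d^s,\rho_s;g_x(u_{t+1})\big)\le(\widehat T^0_tu_{t+1})(i)\le(T^1_tu_{t+1})(i)\le u_t(i).$$
This is (2), and $v^\rho\le u$ follows by backward induction.

The upper bound in (7) implies $u_t\le T^L_{t,t^+}u_{t^+}$. Following parents up to $N$ gives $u_t\le v_t^{\rho+2L\epsilon}$. If $k_s\ge1$, then $k_s\ge M_s/(2L)$, so $2L\epsilon_s\le R_s$. If $k_s=0$, then $R_s\ge\sqrt2$ and the ball of radius $R_s$ is the whole simplex. This proves (4). □

No concentration inequality was applied to the iterates $\hat w_\tau$, which may overfit their batch badly. They are discarded, and only the last vector of each block is kept.

### 3.2. Optimality on Every Instance

A procedure, possibly randomized, is *$\delta$-valid* if for every $d$ its output is a certificate for $d$ with probability at least $1-\delta$. It need not use uncertainty sets or be efficient, and it may exploit stationarity and shared sources in any way.

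**Theorem 2 (Converse).** *Consider a normalized problem and a $\delta$-valid procedure with output $(\pi,u)$. For $\eta\in(0,1)$, put*
$$\Lambda=\max\{2,\log(N/\eta)\},\qquad r_s=\sqrt{\frac{\log(1/\delta)}{32\Lambda M_s}}.$$
*For every $d$, with probability at least $1-2Nnm\,\delta^{1/(4\Lambda)}$, we have $u_t(i)\ge v^r_t(i)-\eta$ for all $t$ and $i$.*

**Proof.** The idea is to treat each move of the optimal time-varying opponent as a separate stationary alternative to $d$.

Fix a row $x=(t,i,a)$ with source $s$. Let $p_x\in\mathcal H(d^s,r_s)$ maximize $p^Tg_x(v^r_{t+1})$, and put $q_x=(1-\theta)p_x+\theta d^s$ with $\theta=\eta/N$. These vectors do not depend on the data, and $h(d^s,q_x)\le r_s$. Let $E_x$ be the event that the output is not a certificate for the model in which $q_x$ replaces $d^s$. Under that model, $E_x$ has probability at most $\delta$.

We bound its probability under $d$. On the support of $d^s$, let $y=\sqrt{q_x/d^s}$, and put $b=2/\Lambda\le1$. Since $y^2\ge\theta\ge e^{-\Lambda}$, we have $y^{-b}\le e$. Moreover,
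$$y^{-b}\le1+b(1-y)+7(1-y)^2 .$$
For $y<1/2$ this holds because $e<1+7/4$. For $y\ge1/2$ it follows from $y^{-b}\le1+b(1/y-1)$ and $1/y-1=(1-y)+(1-y)^2/y$.

Under $d^s$, the mean of $1-y$ is $h^2(d^s,q_x)/2$ and the mean of $(1-y)^2$ is at most $h^2(d^s,q_x)$. So the mean of $y^{-b}$ is at most $1+8r_s^2$. Let $W$ be the product of $d^s(\omega)/q_x(\omega)$ over the observations of source $s$. Then
$$\mathbf E_dW^{1/\Lambda}\le e^{8M_sr_s^2}=\delta^{-1/(4\Lambda)},$$
and Markov's inequality gives
$$\mathbf{Prob}_d(E_x)\le\mathbf{Prob}_d(W>\delta^{-1/2})+\delta^{-1/2}\delta\le2\delta^{1/(4\Lambda)} .$$

Suppose that none of the $Nnm$ events $E_x$ occurs. Then $u_N\ge c_N$, and $u_t(i)\ge q_x^Tg_x(u_{t+1})$ for $x=(t,i,\mathbf a_t(i))$. Because $g_x(v^r_{t+1})$ has entries in $[0,1]$,
$$q_x^Tg_x(v^r_{t+1})\ge p_x^Tg_x(v^r_{t+1})-\theta\ge v^r_t(i)-\theta. \tag{9}$$
Backward induction yields $u_t(i)\ge v^r_t(i)-(N-t)\theta$. □

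**Corollary 1.** *In the setting of Theorem 2, assume $\log(1/\delta)\ge8\Lambda\log(2Nnm)$. Let $u$ come from any $\delta$-valid procedure with sample sizes $M_s$. Let $u'$ come from the dyadic recursion with $\rho=0$ and sample sizes satisfying*
$$M'_s\ge2^{10}L^3\Lambda\,(2+\log M'_s)\,M_s .$$
*Then for every $d$, with probability at least $1-2\delta^{1/(8\Lambda)}$, we have $u'_t(i)\le u_t(i)+\eta$ for all $t$ and $i$.*

**Proof.** We have $\log(2M'_sNnm/\delta)\le(2+\log M'_s)\log(1/\delta)$. Hence the radii of Theorem 1 for the sizes $M'_s$ are at most the $r_s$. Combine the two theorems, using $2Nnm\le\delta^{-1/(8\Lambda)}$. □

Thus a polylogarithmic factor in the amount of data matches any valid competitor, even one designed for the particular $d$ at hand.

### 3.3. Complexity Analysis

Each batch is used in at most $N$ Bellman steps. The recursion therefore solves at most $LNnm$ inner problems $\sigma(f,r;g)$, against $Nnm$ for a single pass. Each is a one-dimensional convex minimization (§5.1).

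Exact solutions are not required. Suppose that every inner problem is overestimated by at most $\zeta$, and add the constant $j\zeta$ to both $\widehat T^j_t$ and $T^j_t$. A computed step then lies between $\widehat T^j_t$ and $\widehat T^j_t+\zeta$. The upper comparisons in (5) and in Step (d) gain a margin of $\zeta$, which absorbs this error. The output is still an exact certificate, and the upper bound in (4) grows by at most $NL\zeta$.

### 3.4. Algorithm

**Dyadic Robust Dynamic Programming Algorithm**

*Step 1.* Split the data into $L$ batches and set $u_N=c_N$.

*Step 2.* For $t=N-1,\dots,0$:

(a) Find the level $j$ of $t$, and set $w=u_{t^+}$.

(b) For $\tau=t^+-1,\dots,t$, replace $w$ by $\widehat T^j_\tau w$.

(c) Set $u_t=w$.

*Step 3.* For every $t$ and $i$, choose an action $\mathbf a_t(i)$ that attains $(\widehat T^0_tu_{t+1})(i)$.

## 4. Infinite-Horizon Problem

Let the rows $x=(i,a)$ be independent of time, with discount factor $\nu\in(0,1)$ and costs in $[0,1-\nu]$. Now $g_x(v)(\omega)=c_x(\omega)+\nu K_x(\omega)^Tv$. The operator $T[d,r]$ is a $\nu$-contraction in the maximum norm, and we write $v^r\in[0,1]^n$ for its fixed point. A *stationary* $\rho$-certificate is a pair $(\mathbf a,u)$ that satisfies (2) with the time indices removed.

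**Theorem 3.** *Let $\eta\in(0,1)$.*

*(i) Put $N=\lceil\log(1/\eta)/(1-\nu)\rceil$ and define $R$ as in Theorem 1. In at most $LN$ Bellman steps one can compute a pair $(\mathbf a,u)$ that, with probability at least $1-\delta$, is a stationary $\rho$-certificate with $u\le v^{\rho+R}+\eta$.*

*(ii) Put $\theta=\eta(1-\nu)$ and $\Lambda=\max\{2,\log(1/\theta)\}$, and define $r$ from this $\Lambda$ as in Theorem 2. For every $d$, any $\delta$-valid procedure for stationary certificates satisfies $u\ge v^r-\eta$ with probability at least $1-2nm\,\delta^{1/(4\Lambda)}$.*

**Proof.** (i) The proof of Theorem 1 uses only that $g_x$ is nondecreasing, so it applies with terminal vector $\mathbf 1$. Work on its good event. Set $u(i)=\min_{t<N}u_t(i)$, and let $\mathbf a(i)=\mathbf a_t(i)$ for a minimizing $t$. Since $u_{N-1}\le\mathbf 1$, we have $u\le u_{t+1}$ for every $t<N$. Inequality (2) at the minimizing stage then gives the stationary inequality. Finally,
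$$u\le u_0\le T[d,\rho+R]^N\mathbf 1\le v^{\rho+R}+\nu^N,\qquad \nu^N\le\eta .$$

(ii) Repeat the proof of Theorem 2 with $nm$ rows and the present $\theta$. If no $E_x$ occurs, (9) shows that $z=\max_i(v^r(i)-u(i))$ satisfies $z\le\theta+\nu z$. Hence $z\le\eta$. □

## 5. Hellinger Models

### 5.1. The Dual Problem

Let $0<r<\sqrt2$ and $b=1-r^2/2$. The constraint $h(f,p)\le r$ reads $\sum_\omega\sqrt{f(\omega)p(\omega)}\ge b$, and positive vectors $p$ near $f$ satisfy it strictly. There is therefore no duality gap.

Give this constraint the multiplier $2\lambda$, and give $p^T\mathbf 1=1$ the multiplier $\mu$. The dual function is infinite for $\mu<g_{\max}=\max_\omega g(\omega)$. For $\mu>g_{\max}$ it equals
$$\mu-2\lambda b+\lambda^2\sum_\omega\frac{f(\omega)}{\mu-g(\omega)},$$
and at $\mu=g_{\max}$ it is the limit of this expression. Minimizing over $\lambda$ gives a case of the standard duality for divergence balls (Ben-Tal et al. 2013):
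$$\sigma(f,r;g)=\inf_{\mu>g_{\max}}\Big\{\mu-b^2\Big(\sum_\omega\frac{f(\omega)}{\mu-g(\omega)}\Big)^{-1}\Big\}. \tag{10}$$

The weighted harmonic mean in (10) is concave, increasing, and at most $\mu-f^Tg$. So the objective is convex with slope at most one. If $S$ is the range of $g$, the objective exceeds $g_{\max}$ once $\mu>g_{\max}+2S/r^2$. Bisection therefore overestimates $\sigma$ by at most $\zeta$ after $O(\log(2+S/(r^2\zeta)))$ iterations, each of which is a sum over the support of $f$.

### 5.2. Proof of Lemma 1

Put $\xi=\sqrt{\ell/k}$, so that $\epsilon=\gamma+2\xi$.

*Step (a).* If $C\subseteq\Delta(\Omega)$ is convex and all its points are at distance at least $\gamma+\xi$ from $d$, then
$$\mathbf{Prob}(f\in C)\le e^{-\ell}. \tag{11}$$
The argument is that of Csiszár (1984). Assume that the probability is positive, and let $Q$ be the law of the sample conditioned on $f\in C$. Let $q_l$ and $p_l$ be the laws of the $l$th point given its predecessors, under $Q$ and under the original law. The chain rule and joint convexity give
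$$-\log\mathbf{Prob}(f\in C)=\sum_{l=1}^k\mathbf E_QD(q_l\|p_l)\ge kD(\bar q\|\bar p),$$
where $\bar q$ and $\bar p$ are the averages over $l$ of $\mathbf E_Qq_l$ and $\mathbf E_Qp_l$. Now $\bar q=\mathbf E_Qf\in C$ and $\bar p\in\mathcal H(d,\gamma)$. Hence $D(\bar q\|\bar p)\ge h^2(\bar q,\bar p)\ge\xi^2$, which proves (11).

*Step (b).* Since $h^2$ is jointly convex, $\sigma(\cdot,r;g)$ is concave. The distributions that violate the first inequality of the lemma thus form a convex set. None of them lies within $\epsilon$ of $d$, because its ball of radius $r$ would then lie inside $\mathcal H(d,r+\epsilon)$. So (11) applies.

*Step (c).* The second inequality is trivial if $r+\epsilon\ge\sqrt2$. Otherwise, put
$$b_1=1-\tfrac12(r+\gamma+\xi)^2,\qquad b_2=1-\tfrac12(r+\epsilon)^2>0 .$$
Since $b_1-b_2\ge\xi^2$ and $b_1\le1$, we have $b_2^2\le(1-\xi^2)b_1^2$.

Fix $\theta<\sigma(d,r;g)$ and $p\in\mathcal H(d,r)$ with $p^Tg\ge\theta$. For $0<\lambda<1$ define
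$$X=\frac{g_{\max}-g}{g_{\max}-\theta}\ge0,\qquad Y_\lambda=\frac1{1-\lambda+\lambda X},\qquad C_\lambda=\{q\in\Delta(\Omega):q^TY_\lambda\le b_1^2\}.$$
Note that $p^TX\le1$. For $q\in C_\lambda$, the Cauchy–Schwarz inequality gives
$$\Big(\sum_\omega\sqrt{q(\omega)p(\omega)}\Big)^2\le(q^TY_\lambda)\,(1-\lambda+\lambda p^TX)\le b_1^2 .$$
Thus $h(q,p)\ge r+\gamma+\xi$, and so $h(q,d)\ge\gamma+\xi$. By (11), $\mathbf{Prob}(f\in C_\lambda)\le e^{-\ell}$.

Suppose now that $\sigma(f,r+\epsilon;g)<\theta$. By (10), some $\mu>g_{\max}$ satisfies
$$\sum_\omega f(\omega)\frac{\mu-\theta}{\mu-g(\omega)}<b_2^2 .$$
This says that $f^TY_\lambda<b_2^2$ for $\lambda=(g_{\max}-\theta)/(\mu-\theta)$.

The interval $[(1-\xi^2)\lambda,\ (1-\xi^2)\lambda+\xi^2]$ lies in $(0,1)$ and contains an integer multiple $\lambda'$ of $\xi^2$. We have $\lambda'\ge(1-\xi^2)\lambda$ and $1-\lambda'\ge(1-\xi^2)(1-\lambda)$. Hence $Y_{\lambda'}\le Y_\lambda/(1-\xi^2)$, and $f\in C_{\lambda'}$. There are at most $\xi^{-2}\le k$ such multiples, so
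$$\mathbf{Prob}\big(\sigma(f,r+\epsilon;g)<\theta\big)\le ke^{-\ell}.$$
Letting $\theta$ increase to $\sigma(d,r;g)$ completes the proof. □

### 5.3. From Radii to Costs

Bound (4) is easily converted into units of cost. Suppose that every vector $g_x(v^0_{t+1})$ has range at most $S$. Total variation distance is at most $h$, so induction gives
$$v^R_t\le v^0_t+(N-t)\,S\max_sR_s .$$
The certified loss per stage is then small with a sample size polylogarithmic in $N$. For normalized problems, the usual total-variance argument gives a second bound.

**Proposition 1.** *In a normalized problem, let a policy have true expected cost $C$ from the initial state $i_0$. Let $\kappa=\mathbf E\sum_tR_{s(x_t)}^2$ along its true trajectory. Then $\sqrt{v^R_0(i_0)}\le\sqrt C+4\sqrt\kappa$.*

**Proof.** Let $w$ solve (1) at radii $R$ with the actions fixed by the policy, so that $v^R\le w\le1$. Put $V=w_0(i_0)$. For a row $x=(t,i,a)$ of the policy, with source $s$, let $g=g_x(w_{t+1})$ and $b_x=w_t(i)-(d^s)^Tg\ge0$. Let $z_x$ be the variance of $g$ under $d^s$.

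Pair the identity $p-d^s=2\sqrt{d^s}(\sqrt p-\sqrt{d^s})+(\sqrt p-\sqrt{d^s})^2$ with the centered vector $g-(d^s)^Tg$. This gives
$$b_x\le2R_s\sqrt{z_x}+R_s^2 .$$
Telescoping gives $V=C+\mathbf E\sum_tb_{x_t}$. Also,
$$z_x\le(d^s)^Tg^2-w_t(i)^2+2b_x,\qquad g(\omega)^2\le2c_x(\omega)+K_x(\omega)^Tw_{t+1}^2 .$$
Telescoping again, $\mathbf E\sum_tz_{x_t}\le2V$. By Cauchy–Schwarz, $V\le C+2\sqrt{2\kappa V}+\kappa$. Hence $\sqrt V\le\sqrt{2\kappa}+\sqrt{C+3\kappa}\le\sqrt C+4\sqrt\kappa$. □

## 6. Other Models

### 6.1. Drifting Data

The data themselves may come from a time-varying opponent.

**Corollary 2.** *Collect the batches in the order $L-1,\dots,0$. Suppose that each observation of source $s$, given the entire past, has a law in $\mathcal H(d^s,\gamma_s)$. If $\gamma_s$ is added to $\epsilon_s$, then Theorem 1 holds with $R_s+2L\gamma_s$ in place of $R_s$.*

**Proof.** The ball is convex, so the hypothesis of Lemma 1 holds for each source in batch $j$, conditionally on the batches of higher index. The rest of the proof is unchanged. □

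### 6.2. Monotone Recursions

Replace $g_x$ by any nondecreasing map from $\mathbf R^n$ to $\mathbf R^\Omega$. Replace the minimum over actions by any nondecreasing function of the $m$ action values. Steps (a)–(c) of the proof of Theorem 1, and the upper bound in Step (d), use nothing else. With probability at least $1-\delta$ we therefore still have
$$T_t[d,\rho]\,u_{t+1}\le u_t\le v_t^{\rho+R}\qquad\text{for all }t<N.$$
This covers zero-sum stochastic games, exponential-utility control, and additional known uncertainty sets on the distributions $K_x(\omega)$.

## 7. Example: Failure of a Single Pass

The *single-pass recursion* forms the empirical distribution $f$ of the whole sample and uses the set $\mathcal P=\{p:I(p)\le\beta\}$ at every row. Here $I(p)$ is $D(f\|p)$ in the likelihood model, $D(p\|f)$ in the entropy model, or $h^2(f,p)$. The choice $\beta=0$ gives classical dynamic programming on the estimated model.

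**Theorem 4.** *There is a constant $c_0>0$ such that, for every large $N$, some normalized time-homogeneous problem with one source, two actions, $O(N^4)$ states, and $M=N^2$ observations has the following properties.*

*(i) With probability at least $1-4/N$, for all three models and all $\beta\ge0$ simultaneously, every single-pass policy has true cost at least $v^0_0(i_0)+c_0$.*

*(ii) With probability at least $1-1/N$, the dyadic recursion certifies a cost of at most $v^0_0(i_0)+O(N^{-1/2}\log^2N)$.*

Part (ii) follows from Theorem 1 with $\rho=0$ and $\delta=1/N$, and from Proposition 1 applied to an optimal policy. We prove (i).

### 7.1. The Nominal Problem

Let $U=N^4$ and $\Omega=\{0,\dots,U\}$. Let $d(0)=1/N$, with the remaining mass spread uniformly. The states are *start*, *safe*, *dead*, *hub*, *idle*, *hit*, and *offer*$(z)$ and *wait*$(z)$ for $1\le z\le U$.

From *start*, the controller moves to either *safe* or *hub*. The states *safe* and *dead* are absorbing. All the remaining states are called *exposed*, and they move to *dead* when $\omega=0$. When $\omega\ne0$, they behave as follows.

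- At *hub*, the controller may stop and move to *idle*, or pay. Paying leads to *dead* with probability $\varphi=1/(300N)$, and otherwise to *offer*$(\omega)$.
- At *offer*$(z)$, it may decline and return to *hub*, or accept and move to *wait*$(z)$.
- The state *wait*$(z)$ moves to *hit* if $\omega=z$, and otherwise stays.
- The states *idle* and *hit* stay.

The only cost is terminal, and we work with the reward, defined as one minus the cost. The reward is $0$ at *dead*, $e^{-2}$ at *safe*, $1$ at *hit*, and $1/2$ elsewhere. Moving to *hub* and stopping earns
$$V^\circ=\tfrac12(1-1/N)^{N-1}\ge1/(2e)>e^{-2}.$$

In the estimated model every offer has been observed before, and so it looks worth waiting for. In the true model almost none has. We show that the controller keeps paying for offers that it then declines.

### 7.2. The Robust Version

Put $q=f(0)$. By Chebyshev's inequality, $1/(2N)\le q\le2/N$ with probability at least $1-4/N$, and we assume this. Let $Z$ be the set of nonzero observed disturbances and $\chi$ the indicator of $\{\omega\ne0\}$. The function $\underline\sigma(y)=\min_{p\in\mathcal P}p^Ty$ is monotone, positively homogeneous, and superadditive. Put $\bar q=\max_{p\in\mathcal P}p(0)$ and $\alpha=\underline\sigma(\chi)=1-\bar q$.

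A policy that chooses *safe* loses at least $1/(2e)-e^{-2}$. Suppose then that it chooses *hub*. An exposed state with $\tau$ stages to go has robust reward at most $\alpha^\tau$. Hence $\alpha^{N-1}\ge e^{-2}$, which gives $\bar q\le3/N\le1/2$.

Let $I_2(y)$ be the divergence $I$ computed for two-point laws, with $(q,1-q)$ in place of $f$ and $(y,1-y)$ in place of $p$. Let $I_+(p)$ be the divergence computed for the conditional laws of $f$ and $p$ given $\omega\ne0$. For $p\in\mathcal P$,
$$I(p)=I_2(p(0))+w\,I_+(p), \tag{12}$$
where $w$ is $1-q$, $1-p(0)$, or their geometric mean, according to the model. In each case $w\ge1/2$.

It follows that $\bar q$ is the largest solution of $I_2(y)=\beta$, and that it is attained by some $\bar p\in\mathcal P$ supported on $\{0\}\cup Z$. The complement of $Z$ also has empirical mass $q$. Merging outcomes shows that it has mass at most $\bar q$ under every $p\in\mathcal P$. Thus
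$$\underline\sigma(\mathbf 1_Z)=\alpha. \tag{13}$$

We also claim that
$$\underline\sigma(\chi+\mathbf 1_{\{z\}})\ge\alpha+\frac1{24M},\qquad z\in Z. \tag{14}$$
Take $p\in\mathcal P$. If $p(z)\ge1/(8M)$, the required bound is immediate. Otherwise, the conditional probability of $z$ is at most $1/(4M)$ under $p$ and at least $1/M$ under $f$. Each divergence dominates $h^2$, so $I_+(p)\ge1/(4M)$. By (12) and convexity,
$$\frac1{8M}\le I_2(\bar q)-I_2(p(0))\le I_2'(\bar q)\,(\bar q-p(0)).$$
Since $\bar q\le\min\{6q,1/2\}$, the derivative is at most $2$, $\log12$, and $\sqrt2$ in the three models, hence at most $3$. So $1-p(0)\ge\alpha+1/(24M)$, which proves (14).

### 7.3. Comparing Predicted and True Rewards

Write the robust reward of *wait*$(z)$ with $\tau$ stages to go as $\alpha^\tau y_\tau$, where $1/2\le y_\tau\le1$. If $z\notin Z$, the choice $\bar p$ shows that $y_\tau=1/2$. If $z\in Z$, superadditivity and (14) give
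$$\alpha y_{\tau+1}=\underline\sigma\big((2y_\tau-1)\chi+(1-y_\tau)(\chi+\mathbf 1_{\{z\}})\big)\ge\alpha y_\tau+\frac{1-y_\tau}{24M}.$$
Hence $1-y_\tau\le\frac12(1-1/(24M))^\tau$. In particular, $y_\tau\ge\frac12+\frac1{288N}$ for $N/3\le\tau\le N$.

Consider *hub* with $\tau\ge N/3+2$ stages to go. By (13), paying has robust reward at least
$$(1-\varphi)\,\alpha^\tau\Big(\frac12+\frac1{288N}\Big)>\frac{\alpha^\tau}2,$$
whereas stopping has reward $\alpha^\tau/2$. So the policy pays. At *offer*$(z)$ with $z\notin Z$ and $\tau\ge N/3+3$, accepting is worth $\alpha^\tau/2$ and declining is worth strictly more. So the policy declines.

Now run the policy on the true system. The probability that some disturbance falls in $Z$, or that a nonzero disturbance repeats, is at most $(NM+N^2)/U\le2/N$. Outside this event, *hit* is never reached, and for large $N$ a surviving trajectory pays at least $N/4$ times. The true reward is therefore at most $V^\circ(1-\varphi)^{N/4}+2/N$. It falls short of $V^\circ$ by at least
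$$\frac{1-e^{-1/1200}}{2e}-\frac2N,$$
which proves (i). □

## 8. Concluding Remarks

Up to logarithmic factors in the radius, the best certificate that stationary data can support is the value of the time-varying robust game around the truth. This holds for each problem, stage, and state separately. The value can be attained with a logarithmic number of backward passes, using sets that are in general far too small to contain the true distributions.

The results have three limitations. First, the converse concerns certificates in the sense of (2). A single number that bounds the cost from one initial state can be smaller, and we have not addressed the complexity of the stationary game. Second, the converse is informative only when $\delta$ is small, as in Corollary 1. Third, the constants are large, so splitting the data by stage remains preferable for short horizons. We do not know whether any part of the factor $L^3$ in Theorem 1 is necessary.
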